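# PERSISTENCY OF THE INTEGER-VALUED VARIABLES IN ARBITRARILY STRONG RELAXATIONS OF THE VERTEX PACKING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relaxation of the vertex packing problem is persistent if the integer-valued variables of any optimum solution may keep their values in some optimum packing. The edge relaxation is persistent, and the usual cuts destroy this property. We show that every down-closed convex relaxation Q is contained in a persistent relaxation R ⊆ (1+ε)Q that does not depend on the weights. If Q is a rational polytope that can be separated in polynomial time, so is R. If Q is closed under fixing variables, as the standard relaxations are, then R fixes every packing that Q proves optimal in its closed neighbourhood with a margin above 4ε times the total weight. For clique and odd cycle cuts, a variant also retains the Picard–Queyranne theorem on the maximum set of integer-valued variables. The loss ε cannot be avoided in polynomial time unless P = NP. The main construction extends to unconstrained polynomial 0-1 programs.

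## 1. INTRODUCTION

Let G = (V,E) be a simple graph on V = {1,…,n}, with weights c_j > 0. A *packing* is a set P of pairwise nonadjacent vertices, and N[P] consists of P and its neighbours. For a vector x we write x(S) = Σ_{j∈S} x_j, and I(x) is the set of indices j with x_j ∈ {0,1}. Let STAB be the convex hull of the incidence vectors of packings, and let

FRAC = {x ∈ [0,1]^V : x_i + x_j ≤ 1 for all ij ∈ E}.

The vertex packing problem and its edge relaxation are

(VP)  Max cx, x ∈ STAB,

(VLP)  Max cx, x ∈ FRAC.

A *relaxation* is a compact convex set R with STAB ⊆ R ⊆ FRAC. It is *persistent* if, for all weights c and every x maximizing cx on R, some optimum packing agrees with x on I(x).

Four earlier results frame the question.

(i) FRAC is persistent (Nemhauser and Trotter [6]).

(ii) Among the sets I(x), with x optimum for (VLP), there is a unique maximal one, and it can be found in polynomial time (Picard and Queyranne [7]).

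(iii) With unit weights, this set is empty for almost all graphs (Pulleyblank [8]). One would therefore like to add cuts and keep (i) and (ii).

(iv) Rodríguez-Heck, Stickler, Walter and Weltge [9] proved that the usual cuts cannot be used. They consider linear formulations that are at least as strong as (VLP), that are compatible with gluing two graphs at a vertex, and whose inequalities define facets of the packing polytope on their support. Only FRAC and STAB are persistent on all graphs.

We show that the obstruction in (iv) disappears when the cuts are suitably weakened, by an arbitrarily small amount. For example, replace the inequality x(K) ≤ 1 of each triangle K by

x(K) ≤ 1 + 3ε Σ_{j∈K} min(x_j, 1−x_j).  (1-1)

This is a finite system of linear inequalities. For every ε > 0, adding it to (VLP) preserves both (i) and (ii). No integer-valued variable is lost, and new ones may be gained.

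The gain is the point of the construction. The mixture (1−ε)Q + ε·FRAC is also persistent, for any relaxation Q, but it never makes integer a variable that (VLP) does not.

The closest positive results are those of Shekhovtsov [10] and of Shekhovtsov, Swoboda and Savchynskyy [11]; see also Adams, Lassiter and Sherali [1]. They start from a linear relaxation that need not be persistent and use further tests, depending on the objective, to decide which of its values can be trusted. Our certified packings are the strictly improving substitutions of [10, 11], specialized to (VP). Neither this criterion nor the computability of the largest such set for linear relaxations is claimed here. What is new is a single relaxation, as strong as desired and independent of the objective, whose integer values can always be trusted. The operation x∘y below is the one used in [7].

Section 2 gives the construction and shows that some loss is necessary. Section 3 determines the variables that become integer-valued, and Section 4 gives the algorithms. Two choices of tolerances are used. We prove (ii) for the *uniform* choice, and polynomial solvability for arbitrary separable polytopes for the *graded* choice. For clique and odd cycle cuts, the uniform choice has both properties. Section 5 treats polynomial 0-1 programs, where the classical persistent relaxations are roof duality [4] and its generalizations [5].

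## 2. A PERSISTENT RELAXATION CLOSE TO ANY GIVEN ONE

In Sections 2 to 4, Q is a relaxation that is *down-closed*: 0 ≤ q' ≤ q and q ∈ Q imply q' ∈ Q. Since the weights are positive, taking the down-closure of a relaxation does not change its optimum solutions.

Choose a tolerance ε_U > 0 for every nonempty U ⊆ V. For x ∈ FRAC put

m_j(x) = min(x_j, 1−x_j),  ρ_U(x) = ε_U Σ_{j∈U} m_j(x).

Let T_U(x) be the vector with entries max(x_j − ρ_U(x), 0) for j ∈ U, and 0 for j ∉ U. Define

R = {x ∈ FRAC : T_U(x) ∈ Q for every nonempty U ⊆ V}.  (2-1)

Thus each set of variables may violate the constraints of Q, in proportion to its own distance from integrality. For a given ε > 0, we call R

- *uniform* if ε_U = ε for all U;
- *graded* if ε_U = ε·2^{−|U|} for all U.

Each entry of T_U is a continuous convex function of x. Since Q is down-closed, R is compact and convex. Also Q ⊆ R, because T_U(x) ≤ x. Hence R is a relaxation.

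For x, y ∈ FRAC, let x∘y be the vector equal to x on I(x) and to y elsewhere. Observe that

if ij ∈ E, i ∈ I(x) and j ∉ I(x), then x_i = 0.  (2-2)

Consequently x∘y ∈ FRAC, and x∘y is a packing whenever y is.

**LEMMA I.** *If x, y ∈ R, then x + t(y − x∘y) ∈ R for all sufficiently small t > 0. In particular, if x is optimum on R, then*

c(x∘y) ≥ cy for all y ∈ R.  (2-3)

Proof: Put J = I(x) and x^t = x + t(y − x∘y). This vector equals (1−t)x + ty on J and equals x outside J. The edges inside J, and those disjoint from J, are therefore satisfied. By (2-2), so are the remaining edges when t is small. Thus x^t ∈ FRAC.

Suppose U ⊆ J. Since T_U depends only on the coordinates in U, we have T_U(x^t) = T_U((1−t)x + ty). This lies in Q because R is convex.

Suppose U ⊄ J. Then ρ_U(x^t) ≥ ρ_U(x) > 0. The only coordinates that can increase from x to x^t are those with x_j = 0, and they become at most t. If t ≤ ρ_U(x), they vanish in T_U(x^t). Hence T_U(x^t) ≤ T_U(x), and T_U(x^t) ∈ Q.

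Finally, (2-3) is the inequality cx^t ≤ cx. ∎

**THEOREM II.** *For any positive tolerances, R is persistent and*

Q ⊆ R ⊆ (1 + n²ε_V/2) Q.

*In particular, the graded relaxation satisfies R ⊆ (1+ε)Q. If x is optimum on R and P = {j : x_j = 1}, then I(x) = N[P].*

Proof: Let x be optimum on R and let y be an optimum packing. By (2-3), the packing x∘y is optimum, and it agrees with x on I(x).

Clearly N[P] ⊆ I(x). If some j belonged to I(x) − N[P], then (2-3) applied to the packing P ∪ {j} would give c_j ≤ 0.

Every x ∈ R satisfies x ≤ T_V(x) + ρ_V(x)(e_1 + … + e_n). The unit vectors e_j belong to Q, and ρ_V(x) ≤ nε_V/2. The inclusion follows. For the graded relaxation, use n² ≤ 2^{n+1}. ∎

The next result shows that some weakening is necessary. Unlike (iv), it puts no condition on the form of the relaxation.

**THEOREM III.** *Suppose that every graph G is assigned a persistent relaxation R(G) on which x(K) ≤ 1 holds for all triangles K. If an optimum solution on R(G) can be found in polynomial time for all positive integer weights, then P = NP.*

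Proof: Take a 3-CNF formula F and a new variable v. Replace each clause (a ∨ b ∨ d) by (a ∨ b ∨ s) and (¬s ∨ d ∨ v), with a new variable s for each clause. Let the resulting formula have k clauses. It is always satisfiable, and it is satisfiable with v false exactly when F is satisfiable.

Form a triangle of literal occurrences for each clause, and join complementary occurrences. Give these vertices weight 2. Add a vertex u of weight 1, adjacent to all occurrences of v. Let x be optimum on R(G).

If F is satisfiable, there is a packing of weight 2k+1. Since cx ≤ 2k + x_u, we get x_u = 1.

If F is unsatisfiable, there is a packing of weight 2k, while every packing containing u has weight at most 2k−1. Persistency then gives x_u ≠ 1. ∎

## 3. THE VARIABLES THAT BECOME INTEGER-VALUED

For a packing P and a vector q, let q^P be equal to 1 on P, to 0 on N[P] − P, and to q elsewhere. We say that Q is *closed under fixing* if q^P ∈ Q for all q ∈ Q and all packings P.

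This holds for FRAC with any family of clique and odd cycle inequalities. Indeed, such an inequality is not harmed if its support avoids P. If the support meets P, the inequality follows for q^P from the edge inequalities. It also holds for the theta body [3], whose points are the vectors (⟨u_0,u_j⟩)_{j∈V} with ‖u_0‖ = 1, ⟨u_0,u_j⟩ = ‖u_j‖² and ⟨u_i,u_j⟩ = 0 on edges. Here one replaces u_j by u_0 on P and by 0 on N[P] − P.

*Throughout this section, Q is closed under fixing.*

**LEMMA IV.** *Let R be uniform. If x ∈ FRAC and y ∈ R, then x∘y ∈ R.*

Proof: Let P = {j : x_j = 1}, so that N[P] ⊆ I(x). Given U, put W = U − I(x). Since the tolerances are equal, ρ_U(x∘y) = ρ_W(y). It follows that

T_U(x∘y) ≤ (T_W(y))^P,

where ρ_∅ and T_∅ are zero. The right-hand side lies in Q. ∎

**THEOREM V.** *Let R be uniform, with any ε > 0.*

(a) *If x and y are optimum on R, so is x∘y, and I(x∘y) = I(x) ∪ I(y). Hence the optimum solutions have a unique maximal set I(Q,ε) of integer-valued variables.*

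(b) *Let Q' ⊆ Q be another down-closed relaxation closed under fixing, and let 0 < ε' ≤ ε. Then I(Q,ε) ⊆ I(Q',ε'). In particular, each of these sets contains the maximum set of integer-valued variables of (VLP).*

Proof: Part (a) follows from Lemma IV and (2-3).

For (b), let R' be the uniform relaxation defined by Q' and ε'. Then R' ⊆ R. Take x optimum on R with I(x) = I(Q,ε), and y optimum on R'. Lemma IV gives x∘y ∈ R', and (2-3), applied to R, gives c(x∘y) ≥ cy. Thus x∘y is optimum on R' and is integer on I(Q,ε). For the last assertion, note that Q = FRAC gives R = FRAC. ∎

Adding cuts therefore never loses an integer-valued variable. We now describe the variables that are gained. For a packing P, put

d_P(q) = Σ_{j∈P} (1−q_j) + Σ_{j∈N[P]−P} q_j,

g_P(q) = c(P) − Σ_{j∈N[P]} c_j q_j.

Call P *certified* by Q if g_P(q) > 0 for all q ∈ Q with d_P(q) > 0. This means that P is the unique optimum of Q restricted to N[P]. We say that P has *margin* γ > 0 if g_P ≥ γ·d_P on Q.

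**THEOREM VI.** *Let R be graded with ε ≤ 1, or uniform with ε ≤ 1/(2n). Let P₀ be the set of vertices that have value 1 in all optimum solutions on R.*

(a) *P₀ is certified by Q.*

(b) *P₀ contains every packing that has a margin γ > 4εc(V).*

(c) *Suppose that c is integer and that Q is a polytope, each vertex of which has a common denominator at most Δ. If ε < 1/(4nΔc(V)), then P₀ is the unique maximal packing certified by Q.*

Proof: (a) Take x in the relative interior of the set of optimum solutions. All optimum solutions agree with x on I(x), so I(x) = N[P₀] by Theorem II. Let q ∈ Q with d_{P₀}(q) > 0. For small t > 0, the point x + t(q − x∘q) lies in R and differs from x on I(x). It is therefore not optimum, which says that g_{P₀}(q) > 0.

(b) In both cases ε_U ≤ ε and |U|ε_U ≤ 1/2 for all U. Let P be a nonempty packing with margin γ > 4εc(V), and put J = N[P]. Suppose x ∈ R has D = d_P(x) > 0. We construct a better solution.

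We have Σ_{j∈J} m_j(x) ≤ D. Hence q = T_J(x) differs from x by at most ε_J·D in each coordinate of J, and d_P(q) ≥ D/2. Since q ∈ Q,

g_P(x) ≥ γD/2 − εD·c(J).  (3-1)

Put η = 2εD. Let x' be equal to 1 on P, to 0 on J − P, and to max(x_j − η, 0) outside J. Then x' ∈ FRAC. For every U,

ρ_U(x') ≥ ρ_U(x) − ε_U(D + |U|η) ≥ ρ_U(x) − η.

Outside J, the decrease of x by η thus compensates for the decrease of ρ_U. Therefore T_U(x') ≤ (T_U(x))^P, and x' ∈ R. By (3-1),

cx' − cx ≥ g_P(x) − η·c(V−J) ≥ D(γ/2 − 2εc(V)) > 0.

Every optimum solution consequently has d_P(x) = 0.

(c) Let P be certified. At each vertex q of Q, either g_P(q) = d_P(q) = 0, or g_P(q) ≥ 1/Δ ≥ d_P(q)/(nΔ). Both functions are affine, so P has margin 1/(nΔ). Apply (a) and (b). ∎

For instance, let Q be the theta body, let c be integer, and let ε < 1/(4nc(V)). Suppose that N[P] induces a perfect graph in which P is the unique optimum packing. The theta body satisfies the clique inequalities [3]. Together with nonnegativity, these describe the packing polytope of a perfect graph [2]. Hence P has margin 1/n. *Every optimum solution on R fixes all such packings simultaneously, whatever the rest of G may be.*

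## 4. ALGORITHMS

A rational polyhedron is *well described* if it has a description by inequalities whose individual encoding lengths are bounded by a known polynomial in the input size. We use the theorem of Grötschel, Lovász and Schrijver [3, Chapter 6] that, for such polyhedra, polynomial-time separation and polynomial-time linear optimization are equivalent. All numerical data in this section are rational.

Definition (2-1) involves all subsets of V. In the graded case, n of them suffice at any given point.

**LEMMA VII.** *Let R be graded and x ∈ FRAC. Number the vertices so that m_1(x) ≤ … ≤ m_n(x), and put U_k = {1,…,k}. Then x ∈ R if and only if T_{U_k}(x) ∈ Q for k = 1,…,n.*

Proof: Let k be the largest element of U, and put r = k − |U|. Each of the r elements j of U_k − U has m_j(x) ≤ m_k(x). Thus

Σ_{j∈U_k} m_j(x) ≤ (1+r) Σ_{j∈U} m_j(x) ≤ 2^r Σ_{j∈U} m_j(x).

It follows that ρ_{U_k}(x) ≤ ρ_U(x), and so T_U(x) ≤ T_{U_k}(x). ∎

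**THEOREM VIII.** *Let Q be a down-closed relaxation that is a well-described polytope and can be separated in polynomial time. Then the graded relaxation R is a polytope, and an optimum solution on R can be found in time polynomial in the input size, including that of ε.*

Proof: If ax ≤ b is valid for Q, it stays valid when the negative entries of a are replaced by zero. We may thus take a ≥ 0 in all inequalities other than x ≥ 0.

For S ⊆ U, and for each function ℓ(x) obtained by summing either x_j or 1−x_j over j ∈ U, consider

Σ_{j∈S} a_j (x_j − ε_U ℓ(x)) ≤ b.  (4-1)

The maximum of the left-hand side over S and ℓ is aT_U(x). These inequalities and those of FRAC therefore describe R, which is well described.

To separate x ∈ FRAC from R, test the n points of Lemma VII. Suppose that one of them, T_U(x), violates ax ≤ b. Take its support as S, and choose ℓ with ℓ(x) = Σ_{j∈U} m_j(x). Then (4-1) is valid for R and violated by x. ∎

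In the uniform case, each cut can be weakened separately. Let Q be obtained from FRAC by adding inequalities ax ≤ b with a ≥ 0. Then R is obtained by adding, for each of them,

Σ_{j∈S} a_j x_j ≤ b + ε·a(S)·Σ_{j∈S} m_j(x) for all S ⊆ supp(a).  (4-2)

Indeed, (4-2) follows from T_S(x) ∈ Q. Conversely, given U, apply (4-2) to S = supp(a) ∩ supp(T_U(x)) and use ρ_S(x) ≤ ρ_U(x). This gives aT_U(x) ≤ b.

For triangles, (4-2) reduces to (1-1). If all supports have size at most r, then a_j ≤ b gives R ⊆ (1 + εr²/2)Q, independently of n.

The maximum set of Theorem V is found by testing the vertices one at a time, as in [6].

*Procedure:*

(1) Initiating: find an optimum solution x on R. All vertices are unscanned.

(2) Testing: choose an unscanned vertex j, and find y maximizing cy on R subject to y_j = 1.

(3) Merging: if cy = cx, replace x by x∘y. Declare j scanned, and return to step (2) unless all vertices are scanned.

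**THEOREM IX.** *Let Q be a relaxation closed under fixing, obtained from FRAC by adding any of the following:*

- *an explicit list of clique inequalities;*
- *all odd cycle inequalities;*
- *an explicit list of inequalities with nonnegative coefficients and supports of bounded size.*

*For the uniform relaxation R, the procedure finds in polynomial time an optimum solution x with I(x) = I(Q,ε).*

Proof: By Theorem V, x remains optimum and I(x) never decreases. Let z be any optimum solution, with I(z) = N[P] as in Theorem II. Each j ∈ P passes the test in step (3), and the corresponding y is integer on N[{j}]. Thus I(z) ⊆ I(x) at termination.

It remains to separate (4-2) at a point x ∈ FRAC. Supports of bounded size are handled by enumeration. For a clique and each size k, take as S its k vertices with the largest values of x_j − εk·m_j(x).

For an odd cycle C with k edges, the inequalities for proper subsets S follow from the edge inequalities. The remaining inequality says that C has length at least 1 for the nonnegative edge lengths

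1 − x_i − x_j + εk(m_i(x) + m_j(x)).

For each odd k ≤ n, compute by dynamic programming a shortest closed walk with exactly k edges. If its length is less than 1, it contains an odd cycle with k' ≤ k edges. Replacing k by k' does not increase any length, so the inequality of that cycle is violated. If there is no such walk, no odd cycle inequality (4-2) is violated. ∎

*Application:* Take the cycle 1-2-3-4-5, a vertex 6 adjacent to 1 and 2, a triangle {7,8,9}, and the edge 4-7. Let c = (4,4,4,4,4,1,2,2,3). Each program below has a unique optimum solution.

| Program | x_1,…,x_5 | x_6 | x_7, x_8, x_9 | Value |
|---|---|---|---|---|
| (VP) | 0, 0, 1, 0, 1 | 1 | 0, 0, 1 | 12 |
| (VLP) | all 1/2 | 1/2 | all 1/2 | 14 |
| (VLP) with triangle cuts | all 1/2 | 0 | 0, 0, 1 | 13 |
| (VLP) with (1-1), ε = 1/30 | all 1/2 | 1/9 | 0, 0, 1 | 118/9 |

The last line follows from the edge inequalities of the cycle and two instances of (1-1):

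9(x_1 + x_2 + x_6) ≤ 10,  9(x_7 + x_8) + 11x_9 ≤ 11.

The edge relaxation fixes nothing. The triangle cuts make four variables integer, but x_6 receives the wrong value. The weakened cuts keep exactly the three correct values.

## 5. POLYNOMIAL 0-1 PROGRAMS

Let 𝒮 be a family of s subsets of V that contains the singletons and is closed under taking subsets. For arbitrary real coefficients c_S, consider

(PP)  Max Σ_{S∈𝒮} c_S Π_{j∈S} y_j, y ∈ {0,1}^V.

Each product is replaced by a variable z_S, with z_∅ = 1. We write z_j for z_{{j}}, and ŷ for the vector of products of y.

A *partial assignment* σ ∈ {0,1}^U acts linearly on ℝ^𝒮 by

(σz)_S = (Π_{j∈S∩U} σ_j) z_{S−U}.

In this section, Q is a compact convex set of vectors with z_∅ = 1. We assume that it contains every ŷ, is mapped into itself by every σ, and satisfies the McCormick inequalities

0 ≤ z_S ≤ z_j,  0 ≤ z_{S−j} − z_S ≤ 1 − z_j  (j ∈ S ∈ 𝒮).  (5-1)

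The Sherali–Adams and Lasserre relaxations, intersected with (5-1) if necessary, are examples, since their constraints are preserved by substituting constants for variables.

Put D_σ z = z − σz and d_σ(z) = Σ_{j∈U} |z_j − σ_j|. The function d_σ is affine when all z_j lie in [0,1]. For a vector e with e_∅ = 0, put ‖e‖ = max_{S≠∅} |e_S|/|S|. We use three immediate facts.

- Partial assignments that agree on their common domain commute. If τ extends σ, then D_σ D_τ = D_σ.
- We have ‖σe‖ ≤ ‖e‖. Moreover, |(σe)_S| ≤ (|S|−1)‖e‖ when S meets U.
- If U = V, then D_σ e = e.

Let 0 < ε ≤ s^{−4} and ε_k = ε(4n)^{−k}. Define R as the set of z, with z_∅ = 1 and all z_j ∈ [0,1], that satisfy the following condition for every nonempty partial assignment σ ∈ {0,1}^U:

C(σ):  some q ∈ Q has ‖D_σ(z − q)‖ ≤ ε_{|U|} d_σ(z).

We call such a q a *witness*. The *integer part* of z is the partial assignment formed by those z_j that equal 0 or 1.

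**THEOREM X.** *Under these assumptions:*

(a) *R is compact and convex and contains Q. Every point of R is within ε, in each coordinate, of a point of Q.*

(b) *For every c, the integer part of any maximizer of cz on R extends to an optimum solution of (PP).*

(c) *Suppose that c(σq − q) ≥ γ·d_σ(q) for all q ∈ Q, where γ > 5εs³‖c‖₁. Then the integer part of every maximizer extends σ.*

(d) *If Q is a well-described polytope that can be separated in polynomial time, and ε is rational, then the same is true of R.*

*If (PP) is quadratic, these statements remain true when (5-1) is added to the definition of R.*

Proof: We first reduce the number of conditions, as in Lemma VII. Let τ be a nearest 0-1 vector to (z_j)_{j∈V}. Number the variables by nondecreasing |z_j − τ_j|, and let τ^k be the restriction of τ to {1,…,k}. We claim that

C(τ^1),…,C(τ^n) imply every C(σ).  (5-2)

Suppose first that σ is the restriction of τ to U, and let k be the largest element of U. We may assume |U| < k. A witness q for τ^k satisfies

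‖D_σ(z−q)‖ ≤ 2ε_k d_{τ^k}(z) ≤ 2nε_k d_σ(z) ≤ ε_{|U|} d_σ(z).

Otherwise d_σ(z) ≥ 1/2. Take a witness q for τ, so that

‖z − q‖ ≤ ε_n d_τ(z) ≤ nε_n/2.  (5-3)

If U = V, then q is a witness for σ because d_τ(z) ≤ d_σ(z). If U ≠ V, it is a witness because ‖D_σ(z−q)‖ ≤ nε_n ≤ ε_{|U|}/4. This proves (5-2).

(a) Each condition C(σ) defines a closed convex set containing Q. The distance bound, and hence boundedness, follows from (5-3).

(b) Let z ∈ R have a nonempty integer part π ∈ {0,1}^J. A witness q for π has D_π z = D_π q. Thus q_j = π_j on J, and (5-1) gives πq = q. Hence πz = z.

For w ∈ Q, we show that z^t = z + tD_π w belongs to R for small t > 0. Its singleton coordinates lie in [0,1]. By (5-2), it suffices to verify C(σ) for those σ ∈ {0,1}^U that agree with π on U ∩ J.

If U ⊆ J, then D_σ z^t = tD_σ w. So (1−t)σw + tw is a witness with zero error.

If U ⊄ J, put ρ = ε_{|U|} d_σ(z) > 0, and let q be a witness for σ at z. Then

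D_σ(z^t − πq) = πD_σ(z − q) + tD_π D_σ w.

On a set S disjoint from J, the first term is at most |S|ρ in absolute value and the second is zero. On a set S meeting J, the first term is at most (|S|−1)ρ in absolute value and the second tends to zero with t. Since d_σ(z^t) ≥ d_σ(z), the point πq is a witness at z^t for small t.

If z is a maximizer, we conclude that c(πw) ≥ cw for all w ∈ Q. Now take w = ŷ, with y optimum for (PP).

(c) Let u be the average of the vectors ŷ. We first note that

u + h ∈ Q whenever h_∅ = 0 and all |h_S| ≤ s^{−3}.  (5-4)

To see this, put χ_S(y) = Π_{j∈S}(2y_j − 1) and β_S = Σ_{T⊆S} 2^{|T|}(−1)^{|S−T|} h_T. Since 2^{|S|} ≤ s, we have |β_S| ≤ 3^{|S|}s^{−3} ≤ 1/s. Thus 2^{−n}(1 + Σ_{∅≠S∈𝒮} β_S χ_S) is a probability distribution on {0,1}^V. Under it χ_S has mean β_S for each nonempty S ∈ 𝒮, so ŷ has mean u + h.

Let z ∈ R with δ = d_σ(z) > 0, and let q be a witness for σ. Since nε_k ≤ ε/4 for k ≥ 1, each entry of D_σ(z−q) is at most εδ/4 in absolute value, and d_σ(q) ≥ δ/2. Therefore

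c(σz − z) ≥ γδ/2 − εδ‖c‖₁/4.

Put η = εs³δ, which is at most 1, and z' = σ((1−η)z + ηu). By (a), the entries of z − u are at most 2 in absolute value. Hence

cz' − cz ≥ δ(γ/2 − ε‖c‖₁/4 − 2εs³‖c‖₁) > 0.

It remains to show that z' ∈ R. By (5-2), we need only verify C(π) for those π ∈ {0,1}^W that agree with σ on their common domain. Let p be a witness for π at z, and put

f = D_π(z − p),  λ = d_π(z),  λ' = d_π(σz).

Then 0 ≤ λ − λ' ≤ δ. Put θ = 1 − λ'/λ, with θ = 0 if λ = 0, and h = (1−η)θf/η. Each entry of h is at most εδ/(4η) ≤ s^{−3} in absolute value. By (5-4),

p' = σ((1−η)p + η(u+h))

belongs to Q. Finally, D_π(z' − p') = (1−η)(1−θ)σf, whose norm is at most

(1−η)ε_{|W|}λ' ≤ ε_{|W|} d_π(z').

Thus z' ∈ R, and z is not a maximizer.

(d) The set defined by C(σ) is the projection of a well-described polyhedron in the variables (z,q), which can be separated in polynomial time. By [3], the projection has the same two properties. Hence R is well described, and by (5-2) it is separated by n such tests.

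Now let (PP) be quadratic. Adding (5-1) does not affect (a) or (d). It does not affect (c), since (5-1) holds at u and is preserved by partial assignments and convex combinations.

For (b), we check that z^t satisfies (5-1) if z does. For a pair {i,j}, these inequalities say that the four numbers

z_{ij},  z_i − z_{ij},  z_j − z_{ij},  1 − z_i − z_j + z_{ij}

are nonnegative. If neither index is in J, they do not change. If both are in J, they are convex combinations of their values at z and at w. If only i is in J, two of them equal z_j and 1 − z_j at z, and stay positive for small t. The other two vanish at z and at πw and are nonnegative at w, so they are nonnegative at z^t. ∎

In the quadratic case, (5-1) is the roof duality relaxation of [4]. It can therefore be tightened to within any prescribed distance of Q while remaining persistent.
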